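\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Zero-SNR Analyticity of the MMSE Characterizes the Gaussian\\
Among Inputs with All Exponential Moments}
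\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mmse_X(s)$ be the minimum mean-square error in estimating a real random
variable $X$ from $\sqrt s\,X+Z$, with $Z$ an independent standard Gaussian.
Zhang showed that a sub-Gaussian input whose MMSE is analytic at $s=0$ must
be Gaussian.  We prove this for every input whose moment-generating function
$M$ is finite on the real line.  In that class the coefficients $a_n$ of the
zero-SNR expansion satisfy $\limsup(|a_n|/n!)^{1/n}=2/R^2$, where $R$ is the
distance from the origin to the complex zeros of $M$.  Moreover, any bound
$|a_n|\leq C^{n+1}(n!)^\theta$ with $\theta<1$ forces $X$ to be Gaussian.

There are two mechanisms of divergence.  If $M$ has zeros, a loop integral of
a Borel transform of the expansion counts them exactly, so their
contributions cannot cancel.  If $M$ has no zeros, as for a Poisson input,
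the Borel transform is entire.  We show that it then has infinite order
unless $X$ is Gaussian, using an Airy analysis of the zeros created by the
heat flow.
\end{abstract}

\tableofcontents

\section{Introduction}

A real random variable $X$ is observed through the channel
\[
 Y_s=\sqrt s\,X+Z,\qquad Z\sim N(0,1)\text{ independent of }X,
\]
and the error of the best estimate is
$\mmse_X(s)=\E[(X-\E[X\mid Y_s])^2]$.  This function of the signal-to-noise
ratio $s$ is twice the derivative of the mutual information \cite{GSV}.  When
$X$ has moments of all orders it is smooth up to $s=0$ \cite{GWSV}, and its
derivatives there are polynomials in the cumulants of $X$
\cite{Ledoux,MPS}.  We write the resulting expansion as
\begin{equation}
 \E X^2-\mmse_X(s)\sim\sum_{n\geq0}a_ns^n,\qquad s\downarrow0.
 \label{eq:expansion}
\end{equation}
For a Gaussian input of variance $\sigma^2$ the MMSE is
$\sigma^2/(1+\sigma^2s)$, and the series converges.

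Zhang \cite{Zhang} proved that no other input with $\E e^{\beta X^2}<\infty$
for some $\beta>0$ has an MMSE analytic at zero, and asked how far the tail
condition can be weakened.  The proof there shows that a complex zero $z_0$
of the moment-generating function (MGF) $M(z)=\E e^{zX}$ contributes a Borel
singularity at $z_0^2/2$, and that at least one such singularity survives.
The method has since been applied to recovering an input from its MMSE curve.
Koide and Badalov pass from the Borel transform to weighted residues, and
Lara Benitez uses weighted contour integrals; see
\cite[Sections 1.4--1.5]{LB}, on which we rely for the first two works.  We
know of no earlier extension of the analyticity theorem beyond sub-Gaussian
inputs.

Three obstacles appear when the tails are heavier.  The backward heat flow of
$M$ is no longer holomorphic at $s=0$.  The Hadamard factorization of order
two, which in \cite{Zhang} excludes cancellation between $z_0$ and $-z_0$, is
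unavailable.  Most seriously, a non-Gaussian MGF need not have any zeros, as
the Poisson MGF $\exp(e^z-1)$ shows.  Our main result covers every input with
an entire MGF.

\begin{theorem}[Rigidity under exponential moments]
\label{thm:main}
Let $X$ be a real random variable with
\begin{equation}
 \E e^{\lambda|X|}<\infty\qquad\text{for every }\lambda>0.
 \label{eq:hyp}
\end{equation}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X$ is Gaussian, possibly constant.
\item $\mmse_X$ agrees on some interval $[0,\eps)$ with a function
holomorphic near $0$.
\item There are $C>0$ and $\theta<1$ such that
$|a_n|\leq C^{n+1}(n!)^\theta$ for all $n$.
\end{enumerate}
\end{theorem}

The second theorem gives the exact factorial growth rate.  It goes beyond
\cite{Zhang} even for bounded inputs, since the singularity found there need
not come from the nearest zero.  It also applies to some inputs that violate
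\eqref{eq:hyp}.

\begin{theorem}[Exact growth rate]
\label{thm:rate}
Suppose that $\E e^{\beta|X|}<\infty$ for some $\beta>0$ and that $M$ has a
zero in $|z|<\beta/3$.  Let $R$ be the least modulus of a zero.  Then
\begin{equation}
 \limsup_{n\to\infty}\left(\frac{|a_n|}{n!}\right)^{1/n}=\frac2{R^2}.
 \label{eq:rate}
\end{equation}
Under \eqref{eq:hyp} this formula always holds, with $R=\infty$ if $M$ has
no zeros.
\end{theorem}

\begin{corollary}[Algebraic MMSE]
\label{cor:algebraic}
Under \eqref{eq:hyp}, if $p(s,\mmse_X(s))=0$ for all small $s>0$ and some
nonzero polynomial $p$, then $X$ is Gaussian.
\end{corollary}

\begin{corollary}[Mutual information with matrix SNR]
\label{cor:matrix}
Let $X$ be a random vector in $\R^d$, $d\geq1$, satisfying \eqref{eq:hyp},
and let $Z$ be an independent standard Gaussian vector.  The function
$S\mapsto I(X;S^{1/2}X+Z)$ on positive semidefinite matrices is given near
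$S=0$ by a convergent power series if and only if $X$ is Gaussian.
\end{corollary}

We take from \cite{Zhang} the heat representation of the MMSE and the idea of
studying it through a Borel transform.  The rest of the proof has three
parts.  A Green identity for the entropy density shows that a loop integral
of the Borel transform counts the zeros of $M$, which proves
Theorem~\ref{thm:rate}.  When $M=e^K$ has no zeros, the Borel transform at
$w$ is a sum of two terms, attached to $w$ and $-w$.  At suitable points the
first is roughly $\exp(K(w)-wK'(w))$, far too large for an entire function of
finite order.  Finally, the second term cannot cancel the first.
Cancellation would make a function that is real on the real axis very close
to an odd multiple of $i\pi$ on a nearby disc, and the three-circles theorem
forbids this.

The classical tools are the Borel transform of the heat series \cite{LMS},
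coalescing saddle points \cite{CFU,Olver}, and the Wiman--Valiron method
\cite{Hayman,BRS}.  Combining the last of these with the inequality
$|M(z)|\leq M(\re z)$ is an idea from the theory of entire characteristic
functions; see \cite{LO}.

Section~\ref{sec:heat} introduces the expansion and its Borel transforms, and
Section~\ref{sec:zeros} treats MGFs with zeros.  The zero-free case occupies
Sections~\ref{sec:local}--\ref{sec:cancel}.  Section~\ref{sec:completion}
assembles the proofs.  Two saddle-point estimates are proved in the
appendices.

\paragraph{Notation.}
We write $[z^n]G$ for a Taylor coefficient and $[p,q]$ for a line segment in
$\C$, and we set $(-1)!!=1$.  The positive constants $c$ and $C$ may change
from line to line.  Roots are principal.  The space $\cH$ consists of the
bounded holomorphic functions on $|v|<2$, with the supremum norm
$\|\cdot\|$.

\section{Formal heat flow and the zero-SNR expansion}
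\label{sec:heat}

In this section and the next we assume only that $\E e^{\beta|X|}<\infty$, so
that $M$ is holomorphic for $|z|<\beta$.

\subsection{The asymptotic series}

Let $Q(s,z)=\E e^{zX-sX^2/2}$ for $s\geq0$, and let $F=Q_z^2/Q$.  The density
of $Y_s$ with respect to $N(0,1)$ is $Q(s,\sqrt s\,y)$, and the posterior
mean is $Q_z/Q$ at the same point.  Hence, as in \cite{Zhang},
\begin{equation}
 \E X^2-\mmse_X(s)=\frac1{\sqrt{2\pi s}}\int_\R e^{-z^2/(2s)}F(s,z)\dd z.
 \label{eq:diagonal}
\end{equation}
The Taylor series of $Q$ and $F$ in $s$ may diverge, so we treat them as
formal series:
\begin{equation}
 \widehat Q=\sum_{k\geq0}Q_k(z)s^k,\quad
 Q_k=\frac{(-1)^kM^{(2k)}}{2^kk!},\qquad
 \widehat F=\frac{\widehat Q_z^2}{\widehat Q}=\sum_{k\geq0}F_k(z)s^k.
 \label{eq:formal}
\end{equation}
We have $\widehat Q_{zz}+2\widehat Q_s=0$, and each $F_k$ is holomorphic
where $M\neq0$.  The next statement is \cite[Proposition 3.2]{Zhang} under
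our weaker hypothesis, with essentially the same proof.

\begin{proposition}[The coefficients]
\label{prop:coefficients}
The expansion \eqref{eq:expansion} holds with
$a_n=\sum_{k+q=n}(2q-1)!!\,[z^{2q}]F_k$.
\end{proposition}

\begin{proof}
Fix $n\geq1$.  By Cauchy--Schwarz, $0\leq F\leq Q_{zz}$ for real $z$.  After
completing the square, the part of \eqref{eq:diagonal} with $|z|>\beta/2$ is
therefore at most
\[
 \E\bigl[X^2\mathbf 1\{|sX+\sqrt sZ|>\beta/2\}\bigr]
 \leq(2/\beta)^{2n}\,\E\bigl[X^2(sX+\sqrt sZ)^{2n}\bigr]=O(s^n).
\]
On $[0,1]\times[-\beta/2,\beta/2]$ the function $Q$ is smooth and positive,
with Taylor series $\widehat Q$ in $s$.  There $F$ differs from its Taylor
polynomial of degree $2n-1$ at $(0,0)$ by $O(s^{2n}+z^{2n})$, and this
remainder integrates to $O(s^n)$.  Odd powers of $z$ integrate to zero, and
$z^{2q}$ integrates to $(2q-1)!!\,s^q+O(s^n)$.
\end{proof}

\subsection{The Borel transform as an integral over a diameter}

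The following lemma uses only that $M$ is holomorphic for $|z|<\beta$.

\begin{lemma}[Coefficient bounds]
\label{lem:algebra}
Let $D$ be a closed disc on which $M\neq0$, and let $\lambda>0$ satisfy
$\max_D|z|+\sqrt{2\lambda}<\beta$.  For $G=\sum G_k(z)s^k$ put
$\|G\|_\lambda=\sum_k\max_D|G_k|\,\lambda^k/k!$.  Then $\widehat Q$,
$\widehat Q_z$, $1/\widehat Q$, $\log\widehat Q$ and their products have
finite norm.
\end{lemma}

\begin{proof}
The norm is submultiplicative because $j!\,k!\leq(j+k)!$.  For some
$\rho>\sqrt{2\lambda}$, Cauchy's estimate gives
$|Q_k|+|Q_k'|\leq Ck!\,(2/\rho^2)^k$ on $D$, which handles $\widehat Q$ and
$\widehat Q_z$.  Write $\widehat Q=M\cdot(1+G)$ with $G_0=0$.  Positive
integers $k_1,\dots,k_n$ satisfy
$n!\,k_1!\cdots k_n!\leq(k_1+\dots+k_n)!$, so
$\|G^n\|_\lambda\leq\|G\|_\lambda^n/n!$.  The series for $(1+G)^{-1}$ and
$\log(1+G)$ thus converge in norm.
\end{proof}

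For an integer $j\geq0$ define
\begin{equation}
 \widetilde F_j(u,z)=\sum_{k\geq0}F_k(z)\frac{u^{k+j}}{(k+j)!},
 \qquad
 B_j(w)=2\sum_{n\geq0}\frac{a_nw^{2n+2j+1}}{(2n+2j+1)!!}.
 \label{eq:borel-def}
\end{equation}
By Lemma~\ref{lem:algebra}, $\widetilde F_j$ is holomorphic where $M(z)\neq0$
and $|z|+\sqrt{2|u|}<\beta$.  The series $B_j$ is a Borel transform of
\eqref{eq:expansion} in the variable $w^2/2$, shifted by a half-integer.  The
shift reduces the double-Borel identity of \cite{Zhang} to a single integral.

\begin{proposition}[Diameter formula]
\label{prop:diameter}
If $\rho\leq\beta/3$ and $M$ has no zero in $|z|<\rho$, then $B_j$ converges
for $|w|<\rho$, and
\begin{equation}
 \boxed{B_j(w)=\int_{-w}^w\widetilde F_j\Bigl(\frac{w^2-z^2}2,z\Bigr)\dd z.}
 \label{eq:diameter}
\end{equation}
\end{proposition}

\begin{proof}
For $|z|,|w|<\beta/3$ we have $|z|+|w^2-z^2|^{1/2}<\beta$, so the right side
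is holomorphic for $|w|<\rho$.  Its Taylor series is $B_j$, by
Proposition~\ref{prop:coefficients} and the beta integral
\begin{equation}
 \int_0^wz^{2q}\frac{(w^2-z^2)^k}{2^kk!}\dd z
 =\frac{(2q-1)!!}{(2q+2k+1)!!}\,w^{2q+2k+1},
 \label{eq:beta}
\end{equation}
applied with $k+j$ in place of $k$.
\end{proof}

\section{An argument principle for the Borel transform}
\label{sec:zeros}

Put $e_k(z)=(-1)^kz^{2k+1}/(2k+1)!!$.  For a formal series $G$ define
\[
 TG=\sum_{k\geq0}e_kG_k,\qquad UG=\sum_{k\geq0}(e_kG_k'-e_k'G_k).
\]
We have $|e_k(z)|\leq|z|(|z|^2/2)^k/k!$.  For the series of
Lemma~\ref{lem:algebra}, these sums and their termwise derivatives therefore
converge locally uniformly where $|z|<\beta/3$ and $M\neq0$.

\begin{lemma}[Residue identity]
\label{lem:residue}
Let $r<\beta/3$, suppose that $M\neq0$ on $|z|=r$, and let $n(r)$ be the
number of zeros of $M$ in $|z|<r$, counted with multiplicity.  Then
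\[
 \oint_{|z|=r}T\widehat F(z)\dd z=-2\pi i\,n(r).
\]
\end{lemma}

\begin{proof}
Since $e_0''=0$ and $e_k''=-2ke_{k-1}$ for $k\geq1$, we have the Green
identity
\[
 (UG)'=\sum_{k\geq0}e_k\bigl(G_k''+2(k+1)G_{k+1}\bigr)=T(G_{zz}+2G_s).
\]
For $G=\widehat Q$ it shows that $U\widehat Q$ is constant, and the value at
$z=0$ is $-M(0)=-1$.  The series $W=\widehat Q\log\widehat Q$ satisfies
$W_{zz}+2W_s=\widehat F$, so $UW$ is a local primitive of $T\widehat F$.
Continuation once around the circle adds $2\pi i\,n(r)$ to $\log M$.  It
therefore adds $2\pi i\,n(r)\widehat Q$ to $W$ and $-2\pi i\,n(r)$ to $UW$.
\end{proof}

\begin{proposition}[Counting zeros]
\label{prop:count}
Let $r$ be as in Lemma~\ref{lem:residue}, and choose a diameter of
$|z|\leq r$ on which $M\neq0$.  Let $\Lambda$ be the loop that runs from $0$
along this diameter to the circle, goes once around it counterclockwise, and
returns to $0$.  Then $B_0$ continues analytically along $\Lambda$, and
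\begin{equation}
 \boxed{\int_\Lambda B_0(w)\dd w=4\pi i\,n(r).}
 \label{eq:count}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:diameter}, for small $w$,
\[
 B_0(w)=\int_0^w\sum_{k\geq0}\bigl(F_k(z)+F_k(-z)\bigr)
 \frac{(w^2-z^2)^k}{2^kk!}\dd z.
\]
The integrand is holomorphic for $z$ near $\Lambda$ and $|w|<\beta/3$.
Integrating along the initial arc of $\Lambda$ that ends at $w$ gives the
continuation.  Now integrate over $w\in\Lambda$ and exchange the integrals.
For fixed $z$, the variable $w$ runs from $z$ to $0$, along a path that may
be straightened.  By \eqref{eq:beta},
$\int_z^0(w^2-z^2)^k\dd w=-2^kk!\,e_k(z)$.  As $e_k$ is odd,
\[
 \int_\Lambda B_0(w)\dd w
 =-\int_\Lambda\bigl(T\widehat F(z)-T\widehat F(-z)\bigr)\dd z
 =-2\oint_{|z|=r}T\widehat F(z)\dd z.
\]
Lemma~\ref{lem:residue} gives \eqref{eq:count}.
\end{proof}

\section{Zero-free MGFs and localization at an endpoint}
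\label{sec:local}

For any entire function $K$, form $\widetilde F_2$ from $M=e^K$ by
\eqref{eq:formal} and \eqref{eq:borel-def}, and put
\[
 b[K]=\int_0^1\widetilde F_2\Bigl(\frac{1-z^2}2,z\Bigr)\dd z.
\]
Replacing $K(z)$ by $K(wz)$ replaces $F_k(z)$ by $w^{2k+2}F_k(wz)$.  When
$e^K$ is the MGF of $X$, the function $B_2$ is entire and
\eqref{eq:diameter} becomes
\begin{equation}
 B_2(w)=w^3\bigl(b[K(w\,\cdot)]+b[K(-w\,\cdot)]\bigr).
 \label{eq:two-ends}
\end{equation}

In this section and the next, $e^K$ need not be an MGF.  We consider
sequences of entire functions $K$ and of real numbers $N\geq\nu\to\infty$.
The index is suppressed, and all estimates are asserted for large index.
Such a sequence is \emph{admissible with parameter} $\gamma\in[-1,1]$ if
\begin{gather}
 \limsup N^{-1}\max_{|z|\leq1+a/\nu}|K(z)|\leq e^a
 \qquad\text{for every fixed }a\geq0,
 \label{eq:adm1}\\
 \kappa(v):=N^{-1}K(1+v/\nu)\longrightarrow-\gamma e^v
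 \qquad\text{locally uniformly on }\C.
 \label{eq:adm2}
\end{gather}
Our goal is the following result, whose proof ends in
Section~\ref{sec:airy}.

\begin{proposition}[Endpoint asymptotics]
\label{prop:endpoint}
There are a ball in $\cH$ centered at $-e^v$ and, for all large $\nu\leq N$,
continuous functions $\cE=\cE_{N,\nu}$ on that ball such that, with an
absolute constant $C$,
\begin{equation}
 |\cE(\kappa)|\leq C\nu N^{1/3},\qquad
 |\cE(\kappa_1)-\cE(\kappa_2)|\leq C\nu N^{1/3}\|\kappa_1''-\kappa_2''\|,
 \label{eq:E-bounds}
\end{equation}
and the following holds for every admissible sequence.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma<1$, then $|b[K]|\leq e^{(1-c)\nu N}$ for some $c>0$.
\item If $\gamma=1$, then
\begin{equation}
 \boxed{b[K]=\exp\bigl(K(1)-K'(1)+\cE(\kappa)\bigr)\bigl(1+o(1/N)\bigr).}
 \label{eq:endpoint}
\end{equation}
In particular $|b[K]|=e^{(1+o(1))\nu N}$.
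\end{enumerate}
\end{proposition}

\subsection{A truncated heat flow}

For $\Delta>0$ and $\re t>0$ put
\[
 Q_\Delta(t,z)=\sqrt{\frac t{2\pi}}\int_{-\Delta}^\Delta
 e^{-t\lambda^2/2}M(z+i\lambda)\dd\lambda,
 \qquad F_\Delta=\frac{(\partial_zQ_\Delta)^2}{Q_\Delta}.
\]
Here $t$ plays the role of $1/s$.  Truncation leaves the Borel transform
unchanged on an initial interval.

\begin{lemma}[Laplace inversion]
\label{lem:inversion}
For $0\leq u\leq\Delta^2/2$,
\begin{equation}
 \widetilde F_2(u,z)=\frac1{2\pi i}\int e^{tu}F_\Delta(t,z)\frac{\dd t}{t^3}.
 \label{eq:inversion}
\end{equation}
The contour is any simple upward contour in $\re t>0$ that is vertical
outside a compact set and has no zero of $Q_\Delta(\cdot,z)$ on it or to its
right.
\end{lemma}

\begin{proof}
Let $\vartheta(u)=\arcsin\min(1,\Delta/\sqrt{2u})$ and
\[
 q(u)=\frac1\pi\int_{|\lambda|<\min(\Delta,\sqrt{2u})}
 \frac{M(z+i\lambda)}{\sqrt{2u-\lambda^2}}\dd\lambda
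 =\frac1\pi\int_{-\vartheta(u)}^{\vartheta(u)}
 M(z+i\sqrt{2u}\sin\vartheta)\dd\vartheta.
\]
The first expression shows that $q$ has Laplace transform $Q_\Delta/t$.  The
second shows that $q$ is locally absolutely continuous, that $q'$ is bounded
at infinity, and that $q(u)=\sum Q_k(z)u^k/k!$ on $[0,\Delta^2/2]$.  Thus
$Q_\Delta$ is the Laplace transform of the measure
$M(z)\delta_0+q'(u)\dd u$.  The same applies to $\partial_zQ_\Delta$, with
$M'$ in place of $M$.

Since $M(z)\neq0$, a Neumann series inverts the first measure in the
convolution algebra with weight $e^{-Cu}$, for large $C$.  So $F_\Delta$ is
the Laplace transform of a measure when $\re t\geq C$.  Restriction to
$[0,\Delta^2/2]$ respects convolution, and on this interval the map
\[
 G\longmapsto G_0\delta_0+\sum_{k\geq1}G_k\frac{u^{k-1}}{(k-1)!}\dd u
\]
turns products of the series in Lemma~\ref{lem:algebra} into convolutions.
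The measure representing $F_\Delta$ therefore agrees there with the image of
$\widehat F$.  Integrating three times and inverting the Laplace transform
proves \eqref{eq:inversion} on the line $\re t=C$.

By the Riemann--Lebesgue lemma, $F_\Delta\to M'(z)^2/M(z)$ as $t\to\infty$ in
any half-plane $\re t\geq c>0$.  This allows the contour to be moved.
\end{proof}

To use \eqref{eq:inversion} we need lower bounds on $|Q_\Delta|$.  Given a
length $d>0$, write
\begin{equation}
 t=\frac{N\tau}{d^2},\quad L=\frac\Delta d,\quad
 \chi(h)=\frac{K(z+dh)}N,\quad \varphi(h)=\frac{\tau h^2}2+\chi(h),
 \label{eq:scaling}
\end{equation}
so that
$Q_\Delta=\sqrt{N\tau/2\pi}\int_{-L}^Le^{N\varphi(i\lambda)}\dd\lambda$.  The
next lemma is proved in Appendix~\ref{app:saddle}.  It places no upper bound
on $|\tau|$.

\begin{lemma}[Nondegenerate saddle]
\label{lem:saddle}
Fix $H,C_0,C_1\geq1$ and $c_0>0$.  Suppose that $H\leq L\leq N$, that
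$\varphi'(h_0)=0$ for some $|h_0|\leq1$, and that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\chi|\leq C_0$ for $|h|\leq3H$, and $|\chi'|\leq C_0N$ on
$[-iL,iL]$;
\item $|\chi''|\leq\re\tau-c_0$ on $[h_0-iH,h_0+iH]$;
\item $H\re\tau\geq10C_1$, $|\chi'(h_0)|\leq C_1$, and $|\chi|\leq C_1$ both
on $[-iL,iL]$ and within distance $1$ of $[-iH,iH]$.
\end{enumerate}
Then $|Q_\Delta|\geq e^{-CN}$ for $N\geq C$, where $C$ depends only on
$H,C_0,C_1,c_0$.
\end{lemma}

\subsection{Localization}

Fix $y_0=360$.  With $L=\sqrt{2y_0\nu}$, define
\begin{equation}
 \psi(v)=xv+\frac{\tau v^2}2+\kappa(v),\qquad
 P(\tau,x)=\frac1{2\pi i}\int_{-x/\tau-iL}^{-x/\tau+iL}e^{N\psi(v)}\dd v.
 \label{eq:P}
\end{equation}
For $0<\eta<\eps<1/2$ let $\Gamma$ be the arc
$\{|\sigma-1|=\eps,\ \re\sigma\geq1-\eta\}$, oriented counterclockwise, and
put
\begin{equation}
 I(y)=\frac1{2\pi i}\int_{e^{1-y}\Gamma}\tau^{-1/2}e^{\nu N\tau y}\,
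 \frac{(P_x+NyP)^2}{P}(\tau,\tau y)\dd\tau.
 \label{eq:I}
\end{equation}

\begin{proposition}[Localization]
\label{prop:local}
Part \textup{(a)} of Proposition~\ref{prop:endpoint} holds.  Moreover, for
each $\eps\in(0,1/2)$ there is $\eta\in(0,\eps/10)$ such that, for every
$\eps_1\in(0,1)$ and every admissible sequence with $\gamma=1$,
\begin{equation}
 b[K]=\frac{\sqrt{2\pi}}{\nu^3N^{3/2}}\int_{1-\eps_1}^{1+\eps_1}I(y)\dd y
 +O\bigl(e^{(1-c)\nu N}\bigr).
 \label{eq:localized}
\end{equation}
\end{proposition}

\begin{proof}
Write $u=(1-z^2)/2$.  The segments $[z-i\Delta,z+i\Delta]$ used below lie in
the disc of radius $1+y_0/\nu$.  There $|K|\leq2e^{y_0}N$ and
$|K'|\leq C\nu N$, by \eqref{eq:adm1} and Cauchy's estimate.  In particular
$|\partial_zQ_\Delta|\leq|t|^{1/2}e^{CN}$, and
\begin{equation}
 |F_\Delta t^{-3}|\leq e^{CN}|t|^{-2}
 \qquad\text{wherever Lemma~\ref{lem:saddle} applies.}
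 \label{eq:F-bound}
\end{equation}

\emph{Step 1: the interior.}
For $0\leq z\leq1-y_0/\nu$ take $\Delta=\sqrt{1-z^2}$ and $d=(1-z)/3$.  Since
$|K|\leq2N$ on the closed unit disc, $|\chi|\leq2$ on $|h|\leq3$ and on
$[-iL,iL]$.  Hence $|\chi'|\leq1$ for $|h|\leq1$ and $|\chi''|\leq4$ for
$|h|\leq2$.  If $\re\tau\geq20$, Rouch\'e's theorem gives a critical point
with $|h_0|<1$, and Lemma~\ref{lem:saddle} applies with $H=c_0=1$ and
$C_1=2$.  On the line $\re\tau=20$ we have
$\re(tu)\leq180N/(1-z)\leq\nu N/2$.  By \eqref{eq:inversion} and
\eqref{eq:F-bound}, these $z$ contribute $O(e^{\nu N/2+CN})$ to $b[K]$.

\emph{Step 2: a zero-free region in the boundary layer.}
Let $z=1-y/\nu$ with $0\leq y\leq y_0$.  Take $\Delta=\sqrt{2y_0/\nu}$ and
$d=1/\nu$.  Then $u\leq\Delta^2/2$, $L=\sqrt{2y_0\nu}$ and
$\chi(h)=\kappa(h-y)$.  Put $\tau=e^{1-y}\sigma$.  We claim that, for some
$\eta>0$ depending only on $\gamma$ and $\eps$, Lemma~\ref{lem:saddle}
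applies throughout the region
\begin{equation}
 \re\sigma\geq1-\eta,\qquad\text{and }|\sigma-1|\geq\eps\text{ if }\gamma=1.
 \label{eq:region}
\end{equation}

The equation $\varphi'(h)/\tau=0$ converges, uniformly in $y$ and $\sigma$,
to $h=pe^{h-1}$ with $p=\gamma/\sigma$.  For $|p|\leq1$, $p\neq1$, the latter
has no root on $|h|=1$, because $|e^{h-1}|<1$ there except at $h=1$.  By
continuity from $p=0$ it has exactly one root in $|h|<1$.  When $\eta=0$, the
values of $p$ allowed by \eqref{eq:region} lie in a compact subset of
$\{|p|\leq1,\ p\neq1\}$.  Hence there is $c>0$, depending only on $\gamma$
and $\eps$, such that for all small $\eta$ and large index $\varphi$ has a
critical point with $|h_0|\leq1-c$.

For any fixed $H$ we then have $|\chi''|\leq e^{1-y-c}+o(1)$ on
$[h_0-iH,h_0+iH]$.  So (b) holds once $1-\eta>e^{-c}$.  Condition (c) holds
with $C_1=2e^{y_0}$ and a large fixed $H$, and (a) follows from
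\eqref{eq:adm2} and the bound on $K'$.  This proves the claim.

\emph{Step 3: moving the contour.}
In the boundary layer,
\begin{equation}
 tu=N\tau(\nu y-y^2/2),\qquad
 |e^{tu}|\leq\exp\bigl(\nu N\,ye^{1-y}\re\sigma\bigr).
 \label{eq:weight}
\end{equation}
Note that $ye^{1-y}\leq1$, with equality only at $y=1$.  If $\gamma<1$,
integrate in \eqref{eq:inversion} along $\re\sigma=1-\eta$.  The result is
$O(e^{(1-\eta)\nu N+CN})$, which proves Proposition~\ref{prop:endpoint}(a)
because $\nu\to\infty$.

Let $\gamma=1$.  For $|y-1|\geq\eps_1$ we have $ye^{1-y}\leq1-2c$ with
$c>0$.  Step~2, with $c$ in place of $\eps$, permits the line
$\re\sigma=1+c$, and the contribution is $O(e^{(1-c)\nu N+CN})$.  For
$|y-1|<\eps_1$ use the boundary of \eqref{eq:region}.  Its two vertical rays
contribute $O(e^{(1-\eta)\nu N+CN})$, and the arc $\Gamma$ remains.  The
substitution $v=h-y$ gives
\[
 Q_\Delta=\sqrt{2\pi N\tau}\,e^{N\tau y^2/2}P(\tau,\tau y).
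\]
Inserting this, \eqref{eq:weight}, $\partial_z=-\nu\partial_y$ and
$t=\nu^2N\tau$ into \eqref{eq:inversion} yields \eqref{eq:localized}.
\end{proof}

\section{The contribution of the first Airy zero}
\label{sec:airy}

\subsection{The normal form}

At $(\tau,x,\kappa)=(1,1,-e^v)$ the phase $\psi$ equals $v+v^2/2-e^v$, which
has a double critical point at $v=0$.  We work in a small fixed neighborhood
of this base point in $\C^2\times\cH$, and compare $P$ with
\[
 P^0(\tau,x;\kappa)=\frac1{2\pi i}\int_{-i}^ie^{N\psi(v)}\dd v.
\]
The model $P^0$ is defined for every $\kappa\in\cH$.  Along an admissible
sequence with $\gamma=1$,
\begin{equation}
 P=P^0+O(e^{-1.01N}).
 \label{eq:P-P0}
\end{equation}
To see this, join $\pm i$ to $-x/\tau\pm iL$ by the broken line through
$\pm iH$ and $-x/\tau\pm iH$, for a large absolute constant $H$.  At the base
point $\re\psi(i\lambda)=-\lambda^2/2-\cos\lambda<-1.04$ for $|\lambda|\geq1$,
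so $\re\psi<-1.02$ on the first segment in a small neighborhood.  On the other
two segments we use $\psi=\tau(v+x/\tau)^2/2-x^2/(2\tau)+\kappa$ and the
bound $|\kappa|\leq2e^{y_0+2}$ from \eqref{eq:adm1}.  They give
$\re\psi\leq C-H^2/4<-2$.

For $(\tau,\kappa)$ near $(1,-e^v)$, let $v_\tau$ be the root near $0$ of
$\kappa''(v)=-\tau$, and put
\[
 x_\tau=-\tau v_\tau-\kappa'(v_\tau),\qquad
 \ell_\tau=\bigl(-2/\kappa'''(v_\tau)\bigr)^{1/3}.
\]
For $\kappa=-e^v$ we have $v_\tau=\log\tau$, $x_\tau=\tau(1-\log\tau)$ and
$\ell_\tau=(2/\tau)^{1/3}$.  Define $\delta$, $\xi$ and $\cA$ by
\begin{equation}
 \delta=\ell_\tau(x-x_\tau),\qquad\xi=N^{2/3}\delta,\qquad
 P=\ell_\tau N^{-1/3}e^{N\psi(v_\tau)}\cA(\tau,\xi).
 \label{eq:normal}
\end{equation}
The following lemma is proved in Appendix~\ref{app:airy}.

\begin{lemma}[Airy normal form]
\label{lem:airy}
Let $P$ be $P^0$, or any holomorphic function satisfying \eqref{eq:P-P0}.
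Uniformly in a fixed neighborhood of the base point, as $N\to\infty$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cA(\tau,\xi)-\Ai(\xi)\to0$ for bounded $\xi$;
\item $e^{-C|\xi|^{3/2}}\leq|\cA(\tau,\xi)|\leq e^{C|\xi|^{3/2}}$ for
$|\xi|\geq C$ and $|\arg\xi|\leq2\pi/3$.
\end{enumerate}
\end{lemma}

The zeros of the Airy function are simple and negative, and the first two
are $-2.33\ldots$ and $-4.08\ldots$ \cite{Olver}.  By Hurwitz's theorem,
$P(\tau,\cdot)$ has a simple zero $x^*(\tau)=x_\tau+O(N^{-2/3})$ whose $\xi$
coordinate tends to the first of these.  Define
\[
 S(\tau)=\tau^{-3/2}e^{\nu Nx^*(\tau)}P_x(\tau,x^*(\tau)).
\]
At that zero $P_x=\ell_\tau^2N^{1/3}e^{N\psi(v_\tau)}\cA_\xi$, and $\cA_\xi$
tends to a nonzero constant.  Hence $S=e^{\nu N\Psi}$ for a holomorphic
function $\Psi$ with
\begin{equation}
 \Psi=\Phi+O(N^{-2/3}),\qquad
 \Phi(\tau)=x_\tau+\frac1\nu\Bigl(x_\tau v_\tau+\frac{\tau v_\tau^2}2
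 +\kappa(v_\tau)\Bigr).
 \label{eq:Psi}
\end{equation}
We write $S^0$ and $\Psi^0$ for the functions obtained from $P^0$.  By
\eqref{eq:P-P0}, the two versions of $\cA$, and hence of $x^*$, differ by
$O(e^{-cN})$.  Since $\nu\leq N$, it follows that
\begin{equation}
 S=S^0\bigl(1+O(e^{-cN})\bigr).
 \label{eq:S-S0}
\end{equation}

\subsection{Dominance of one pole}

Along an admissible sequence with $\gamma=1$ we have
$x^*(\tau)/\tau\to1-\log\tau$.  So for complex $y$ near $1$ the equation
$x^*(\tau)=\tau y$ has a holomorphic solution $\tau^*(y)\to e^{1-y}$.

\begin{lemma}[One pole dominates]
\label{lem:pole}
There are absolute constants $\eps,\eps_1>0$ such that, with $\eta$ as in
Proposition~\ref{prop:local}, the function $I$ is holomorphic for
$|y-1|<2\eps_1$ and satisfies there
\[
 I(y)=-S(\tau^*(y))\,\frac{\mathrm d\tau^*}{\mathrm dy}\,
 \bigl(1+O(e^{-N^{1/3}})\bigr).
\]
\end{lemma}

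\begin{proof}
\emph{Step 1: the new contour.}
Fix $y$, and set $\tau=e^{1-y}\sigma$ and $x=\tau y$.  As a function of
$\sigma$, the quantity $\delta$ converges to
$2^{1/3}e^{2(1-y)/3}\sigma^{2/3}\log\sigma$.  For small $\eps$ and $\eps_1$,
its difference quotients on $|\sigma-1|\leq2\eps$ are therefore within $1/20$
of $2^{1/3}$, and we remain in the neighborhood of Lemma~\ref{lem:airy}.

Let $\sigma_0\to1$ be the point where $\xi=-3$.  Let $\Gamma'$ be the broken
line that joins the endpoints of $\Gamma$ through $\sigma_0$.  Since
$\eta<\eps/10$, the closed region between $\Gamma$ and $\Gamma'$ is mapped
into the sector $|\arg(\xi+3)|\leq\pi/2+1/4$.  On $\Gamma'$ we also have
$|\arg(\xi+3)|\geq\pi/2-1/4$.  By Lemma~\ref{lem:airy} and Hurwitz's theorem,
$P(\tau,\tau y)$ has exactly one zero in the closed region, namely the
interior point $\sigma^*=e^{y-1}\tau^*(y)$.  The same lemma and Cauchy's
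estimate give
\begin{equation}
 |\cA|^{-1}+|\cA|+|\cA_\xi|\leq\exp\bigl(C(1+|\xi|^{3/2})\bigr)
 \qquad\text{on }\Gamma'.
 \label{eq:on-wedge}
\end{equation}

\emph{Step 2: the residue.}
At $\tau^*$, the derivative of $\tau\mapsto P(\tau,\tau y)$ is
$(y-\mathrm dx^*/\mathrm d\tau)P_x$.  Differentiating
$x^*(\tau^*)=\tau^*y$ gives
$\mathrm d\tau^*/\mathrm dy=-\tau^*/(y-\mathrm dx^*/\mathrm d\tau)$.  The
residue of the integrand in \eqref{eq:I} is thus
$-S(\tau^*)\,\mathrm d\tau^*/\mathrm dy$.

\emph{Step 3: the remainder.}
For $\sigma\in\Gamma'$ put $\varrho=|\sigma-\sigma^*|$.  Both
$\sigma-\sigma_0$ and $\sigma_0-\sigma^*$ lie in the convex cone
$\{\zeta:\re\zeta\leq-\eta|\zeta|/(2\eps)\}$, and the second has modulus
comparable to $N^{-2/3}$.  Also $\tau y=ye^{1-y}\sigma$ with
$ye^{1-y}=1+O(\eps_1^2)$.  If $\eps_1$ is small in terms of $\eta/\eps$, we
obtain
\[
 \varrho\geq cN^{-2/3},\qquad\re(\tau y-\tau^*y)\leq-c\varrho,\qquad
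 1+|\xi|^{3/2}\leq CN\varrho.
\]
The exponent $\psi(v_\tau)$ differs from its value at the pole by
$O(\varrho)$.  By \eqref{eq:normal} and \eqref{eq:on-wedge}, the ratio of the
integrand to the residue is at most $N^C\exp((C-c\nu)N\varrho)$ in modulus.
This is at most $e^{-N^{1/3}}$, because $\nu\to\infty$.
\end{proof}

\subsection{The endpoint asymptotics}

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}]
Part (a) is contained in Proposition~\ref{prop:local}.  Fix $\eps,\eta$ and
a small $\eps_1$ as in Lemma~\ref{lem:pole}.  For $\|\kappa+e^v\|<\eps_2$,
with $\eps_2$ chosen below, define
\[
 J(\kappa)=\int_{e^{-\eps_1}}^{e^{\eps_1}}S^0(\tau)\dd\tau.
\]

\emph{Step 1: the saddle in $\tau$.}
On a fixed disc about $1$, the function $\Psi^0$ differs from
$\tau(1-\log\tau)$ by $O(\eps_2+1/\nu+N^{-2/3})$.  The latter function has a
strict maximum at $\tau=1$, with second derivative $-1$.  Choose $\eps_2$
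small in terms of $\eps_1$.  For large $\nu$, the function $\Psi^0$ then has
a critical point $\tau_0$ near $1$.  Replace the interval of integration by
its translate by $\tau_0-1$, together with two short connecting segments.
The real part of $\Psi^0(\tau)-\Psi^0(\tau_0)$ is at most
$-|\tau-\tau_0|^2/4$ on the translate and at most $-c$ on the connecting
segments.  Laplace's method gives, uniformly in $\kappa$,
\begin{equation}
 J(\kappa)=e^{\nu N\Psi^0(\tau_0)}
 \sqrt{\frac{2\pi}{-\nu N(\Psi^0)''(\tau_0)}}\,(1+o(1)),
 \qquad\int|S^0|\,|\mathrm d\tau|\leq C|J(\kappa)|,
 \label{eq:J}
\end{equation}
where the last integral is over the new path.

From the definitions, $\mathrm dx_\tau/\mathrm d\tau=-v_\tau$ and
$\Phi'(\tau)=-v_\tau-v_\tau^2/(2\nu)$.  So $\Phi$ is critical where
$v_\tau=0$, with critical value $-\kappa'(0)+\kappa(0)/\nu$.  By
\eqref{eq:Psi}, this differs from $\Psi^0(\tau_0)$ by $O(N^{-2/3})$.  Define
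\[
 \cE(\kappa)=\log\Bigl(\frac{\sqrt{2\pi}}{\nu^3N^{3/2}}J(\kappa)\Bigr)
 -N\kappa(0)+\nu N\kappa'(0),
\]
using the continuous branch of the logarithm supplied by \eqref{eq:J}.  Then
$|\cE|\leq C\nu N^{1/3}$.

\emph{Step 2: dependence on $\kappa$.}
By the implicit function theorem, $J$ and hence $\cE$ are holomorphic along
complex lines in $\cH$.  Cauchy's estimate shows that $\cE$ has Lipschitz
constant $C\nu N^{1/3}$ on the ball of radius $\eps_2/2$.  Next,
\[
 P^0(\tau,x;\kappa+\alpha_0+\alpha_1v)=e^{N\alpha_0}P^0(\tau,x+\alpha_1;\kappa).
\]
Adding $\alpha_0+\alpha_1v$ to $\kappa$ thus lowers $x_\tau$ and $x^*$ by
$\alpha_1$ and multiplies $J$ by $e^{N\alpha_0-\nu N\alpha_1}$.  By
continuity and convexity of the ball, it leaves $\cE$ unchanged.

Now let $\kappa_1,\kappa_2$ lie in the ball of radius $\eps_2/10$.  Add to
$\kappa_2$ the first-order Taylor polynomial of $\kappa_1-\kappa_2$ at $0$.
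The result lies in the ball of radius $\eps_2/2$ and within
$2\|\kappa_1''-\kappa_2''\|$ of $\kappa_1$.  This proves \eqref{eq:E-bounds}
on the ball of radius $\eps_2/10$.

\emph{Step 3: comparison with $b[K]$.}
Let $\gamma=1$.  By Lemma~\ref{lem:pole} and \eqref{eq:S-S0},
\[
 \int_{1-\eps_1}^{1+\eps_1}I(y)\dd y
 =\int_{\tau^*(1+\eps_1)}^{\tau^*(1-\eps_1)}S^0(\tau)
 \bigl(1+O(e^{-N^{1/3}})\bigr)\dd\tau.
\]
The error factor is holomorphic for $|\log\tau|<3\eps_1/2$, so we may use the
path of Step~1.  The endpoints tend to $e^{\mp\eps_1}$, and moving them there
costs $O(e^{(1-c)\nu N})$.  Since $\kappa\to-e^v$, we have
$|J(\kappa)|=e^{(1+o(1))\nu N}$.  By the second part of \eqref{eq:J}, the
integral equals $J(\kappa)(1+O(e^{-N^{1/3}}))$.  Formula \eqref{eq:endpoint}
now follows from \eqref{eq:localized}, since
$N\kappa(0)-\nu N\kappa'(0)=K(1)-K'(1)$.
\end{proof}

\section{Noncancellation of the two endpoints}
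\label{sec:cancel}

We return to a random variable $X$ with MGF $M=e^K$, where $K$ is entire and
$K(0)=0$.  Then $K$ is real and convex on $\R$.  The first part of the next
lemma is a form of the classical Wiman--Valiron estimate
\cite{Hayman,BRS}; we include a short proof.

\begin{lemma}[Choice of radii]
\label{lem:WV}
Let $K$ be transcendental, and put $\mu(r)=\max_{|z|=r}|K(z)|$.  There are
sequences $r\to\infty$ and $\nu\to\infty$ such that, with $N=\mu(r)$, we have
$\nu\leq N$ and
\begin{equation}
 \mu(re^{a/\nu})\leq(1+o(1))Ne^a\qquad\text{locally uniformly in }a\in\R.
 \label{eq:WV}
\end{equation}
After possibly replacing $X$ by $-X$, they can be chosen so that, for some
$\gamma\in[-1,1]$,
\begin{equation}
 K(re^{v/\nu})/N\to e^v,\qquad K(-re^{v/\nu})/N\to\gamma e^v
 \qquad\text{locally uniformly in }v\in\C.
 \label{eq:profiles}
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi(x)=\log\mu(e^x)$ is convex, and $\phi(x)/x\to\infty$.
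Choose $x_0\geq0$ with $\phi>0$ on $[x_0,\infty)$.  For $\alpha>0$ let $x$
minimize $1/\phi(x)+\alpha x$ on this half-line.  As $\alpha\to0$ the minimum
tends to $0$, so $x\to\infty$.  Put $r=e^x$ and $\nu=\alpha\phi(x)^2$, so that
$\nu\leq N$.  Minimality gives
\[
 \phi(x+a/\nu)\leq\frac{\phi(x)}{1-a/\phi(x)}
 \qquad\text{if }a<\phi(x)\text{ and }x+a/\nu\geq x_0.
\]
Letting $a\downarrow0$ shows that $\nu$ is at least the right derivative of
$\phi$ at $x$, so $\nu\to\infty$.  For bounded $a$ the right side is
$\phi(x)+a+o(1)$, which proves \eqref{eq:WV}.

For any points $\zeta$ with $|\zeta|=r$, the functions $K(\zeta e^{v/\nu})/N$
form a normal family.  Each limit is bounded by $|e^v|$, and so is a constant
multiple of $e^v$.  If $\zeta$ is a point of maximum modulus, the constant
has modulus one.  It follows that $\max_{|z|=r}\re K\geq(1-o(1))N$.  On that
circle,
\[
 \re K(z)\leq K(\re z)\leq\max\{K(r),K(-r)\}.
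\]
After reflecting $X$ if necessary and passing to a subsequence, we have
$K(r)/N\to1$ and $K(-r)/N\to\gamma$.  These limits identify the constants in
\eqref{eq:profiles}.
\end{proof}

\begin{proposition}[Infinite order]
\label{prop:order}
If $K$ is transcendental, the entire function $B_2$ has infinite order.
\end{proposition}

\begin{proof}
Suppose that $B_2$ has finite order.  Reflection of $X$ does not change the
MMSE, so we may use Lemma~\ref{lem:WV}.  Define
\[
 w(\omega)=re^{(i\pi+\omega)/\nu},\qquad g(z)=K(z)-K(-z),\qquad
 \Theta(\omega)=g(w(\omega))-w(\omega)g'(w(\omega)).
\]
We have $\Theta=g\circ w-\nu(g\circ w)'$.  By \eqref{eq:profiles}, this is
$O(\nu N)=O(N^2)$ on every fixed disc.  Choose $a\to\infty$ so slowly that
$|\Theta|\leq N^3$ for $|\omega|\leq a$, and put $\rho=1/\log a$.

\emph{Step 1: the two terms must cancel.}
Let $K_\omega^\pm(z)=K(\pm w(\omega)z)$, and let $\kappa^\pm_\omega$ be the
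corresponding functions in \eqref{eq:adm2}.  For every sequence of points
with $|\omega|\leq\rho$, the sequences $K_\omega^+$ and $K_\omega^-$ are
admissible with parameters $1$ and $\gamma$.  Since the points are arbitrary,
the asymptotic relations of Proposition~\ref{prop:endpoint}(b) hold uniformly
for $|\omega|\leq\rho$.

As $K$ is transcendental, $N$ exceeds every fixed power of $r$ for large
index.  Finite order and \eqref{eq:two-ends} therefore give
\[
 \bigl|b[K^+_\omega]+b[K^-_\omega]\bigr|\leq e^N,
 \qquad\text{whereas}\qquad|b[K^+_\omega]|=e^{(1+o(1))\nu N}.
\]
Proposition~\ref{prop:endpoint}(a) forces $\gamma=1$.  Applying
\eqref{eq:endpoint} to both terms, we get
\begin{equation}
 \Theta(\omega)+\cE(\kappa_\omega^+)-\cE(\kappa_\omega^-)=i\pi m+o(1/N),
 \qquad|\omega|\leq\rho,
 \label{eq:cancel}
\end{equation}
with $m$ an odd integer.  By continuity $m$ does not depend on $\omega$, and
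$m=O(N^2)$.

\emph{Step 2: smallness on the inner disc.}
Let $G=\max_{|\omega|\leq4}|\Theta(\omega)-i\pi m|$.  Since $w(-i\pi)=r$, the
number $\Theta(-i\pi)$ is real, and hence $G\geq\pi$.

We have $\Theta'=-w^2g''(w)/\nu$.  For $|v|<2$ and $|\omega|\leq\rho$, the
point $\omega'=\omega+\nu\log(1+v/\nu)$ satisfies $|\omega'|\leq3$, and
\[
 (\kappa^+_\omega-\kappa^-_\omega)''(v)
 =-\frac{\Theta'(\omega')}{\nu N(1+v/\nu)^2}.
\]
By Cauchy's estimate $|\Theta'(\omega')|\leq G$.  So \eqref{eq:E-bounds} and
\eqref{eq:cancel} give
\[
 \max_{|\omega|\leq\rho}|\Theta(\omega)-i\pi m|\leq CN^{-2/3}G.
\]

\emph{Step 3: three circles.}
Apply Hadamard's three-circles theorem to $\Theta-i\pi m$ with the radii
$\rho<4<a$.  With $p=\log(a/4)/\log(a/\rho)$, it gives
$G\leq(CN^{-2/3}G)^p(2N^3)^{1-p}$.  Since $p\to1$,
\[
 1\leq G^{1-p}\leq(CN^{-2/3})^p(2N^3)^{1-p}\longrightarrow0,
\]
a contradiction.
\end{proof}

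\section{Completion, consequences, and scope}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Proposition~\ref{prop:diameter}, the radius of convergence of $B_0$ is at
least $R$.  If it were larger, then for $r$ slightly above $R$ the integral
in \eqref{eq:count} would vanish by Cauchy's theorem, although $n(r)\geq1$.
So the radius equals $R$.  This is \eqref{eq:rate}, because
$((2n+1)!!/n!)^{1/n}\to2$.  Under \eqref{eq:hyp} we may take $\beta$ as large
as we wish.  If $M$ then has no zeros, Proposition~\ref{prop:diameter} shows
that $B_0$ is entire.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Gaussian formula gives (i)$\Rightarrow$(ii).  Uniqueness of asymptotic
expansions gives (ii)$\Rightarrow$(iii), with $\theta=0$.

Assume (iii).  By Theorem~\ref{thm:rate}, $M$ has no zeros, so $M=e^K$ with
$K$ entire.  The coefficient of $w^{2n+5}$ in $B_2$ is
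$O(C^n(n!)^{\theta-1})$, so $B_2$ has finite order.  By
Proposition~\ref{prop:order}, $K$ is a polynomial.  Marcinkiewicz's theorem
\cite{Marcinkiewicz} states that if the exponential of a polynomial is a
characteristic function, then the polynomial has degree at most two.  Hence
$X$ is Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algebraic}]
A continuous root of a polynomial equation is given, for small $s>0$, by a
convergent Puiseux series.  By Proposition~\ref{prop:coefficients}, only
nonnegative integer powers occur in this series.  So condition (ii) of
Theorem~\ref{thm:main} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
For a unit vector $e$ and $S=s\,ee^{\mathsf T}$, the mutual information is
that of the scalar input $e^{\mathsf T}X$ at SNR $s$.  Its derivative is
$\frac12\mmse_{e^{\mathsf T}X}(s)$ \cite{GSV}.  By Theorem~\ref{thm:main},
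analyticity makes every $e^{\mathsf T}X$ Gaussian, and hence $X$ as well.
Conversely, a Gaussian input with covariance $\Sigma$ has mutual information
$\frac12\log\det(\mathrm{Id}+\Sigma S)$.
\end{proof}

\begin{example}[Poisson input]
Let $X$ be Poisson, or any non-Gaussian infinitely divisible variable
satisfying \eqref{eq:hyp}.  Then $M$ has no zeros, so
$(|a_n|/n!)^{1/n}\to0$ and the Borel transform has no singularity at all.
Nevertheless $|a_n|/(n!)^\theta$ is unbounded for every $\theta<1$.  This
example also shows that $\theta=1$ cannot be allowed in
Theorem~\ref{thm:main}(iii).
\end{example}

\begin{remark}[Tail exponent above one]
If $\E e^{c|X|^p}<\infty$ for some $c>0$ and $p>1$, then $M$ has finite order.
By the theorems of Hadamard and Marcinkiewicz, it has a zero unless $X$ is
Gaussian.  For these inputs, which include those of \cite{Zhang},
Sections~\ref{sec:local}--\ref{sec:cancel} are not needed.
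\end{remark}

We do not claim that \eqref{eq:hyp} is the weakest tail condition for
rigidity.  When $M$ is infinite somewhere on the real line, our results apply
only if $M$ has a zero as in Theorem~\ref{thm:rate}.  The remaining inputs,
including those with no exponential moment, are not covered.

\appendix

\section{The nondegenerate saddle}
\label{app:saddle}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Since $|\tau h_0|=|\chi'(h_0)|\leq C_1$, we have
$|\varphi(h_0)|\leq3C_1/2$.  Deform $[-iL,iL]$ into the broken line with
vertices
\[
 -iL,\quad-iH,\quad h_0-iH,\quad h_0+iH,\quad iH,\quad iL.
\]
On the four noncentral segments, (c) gives
\[
 \re\varphi\leq-\tfrac12H^2\re\tau+C_1H+\tfrac32C_1
 \leq-\tfrac52C_1\leq\re\varphi(h_0)-1.
\]
The two short segments have length at most $C_1/|\tau|$.  On the two outer
segments integrate by parts once, using
$e^{N\tau h^2/2}=(N\tau h)^{-1}(e^{N\tau h^2/2})'$ and (a).  Together the
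four segments contribute $O(N^2e^{-N}|\tau|^{-1})\,|e^{N\varphi(h_0)}|$.

On the central segment write
$\varphi(h_0+i\lambda)-\varphi(h_0)=-\alpha\lambda^2/2+\rho(\lambda)$, where
$\alpha=\varphi''(h_0)$.  By (a), $\rho=O(\lambda^3)$ and
$\rho'=O(\lambda^2)$, uniformly in $\tau$.  By (a) and (b),
$\re\alpha\geq c_0$, the moduli $|\alpha|$ and $|\tau|$ are comparable, and
\[
 |e^{-N\alpha\lambda^2/2}|\max(1,|e^{N\rho}|)\leq e^{-c_0N\lambda^2/2}.
\]
The function $m(\lambda)=(e^{N\rho}-1)/\lambda$ satisfies
$|m'|\leq CN|\lambda|\max(1,|e^{N\rho}|)$.  One integration by parts
therefore gives
\[
 \int_{-H}^H\lambda e^{-N\alpha\lambda^2/2}m(\lambda)\dd\lambda
 =O\Bigl(\frac1{N|\alpha|}\Bigr).
\]
Similarly
$\int_{-H}^He^{-N\alpha\lambda^2/2}\dd\lambda
=\sqrt{2\pi/(N\alpha)}+O(1/(N|\alpha|))$.  Adding the contributions, we find
$|Q_\Delta|=|\tau/\alpha|^{1/2}|e^{N\varphi(h_0)}|(1+O(N^{-1/2}))
\geq e^{-CN}$.
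\end{proof}

\section{The coalescing saddle}
\label{app:airy}

\begin{proof}[Proof of Lemma~\ref{lem:airy}]
The substitution $v=v_\tau-\ell_\tau h$ gives
\[
 \psi(v)-\psi(v_\tau)=f(h)=\frac{h^3}3-\delta h+O(h^4),
\]
with a remainder independent of $\delta$.  Since $\psi(v_\tau)$ is close to
$-1$,
\[
 \cA=\frac{N^{1/3}}{2\pi i}
 \int_{(v_\tau-i)/\ell_\tau}^{(v_\tau+i)/\ell_\tau}e^{Nf(h)}\dd h+O(e^{-cN}).
\]

Put $\vartheta_0=11\pi/24$.  At the base point, $\re f<0$ on the imaginary
axis away from $0$, and $f(h)=h^3/3-2^{4/3}h^4/24+O(h^5)$.  For
$\vartheta_0\leq\vartheta\leq\pi/2$ we have $\cos3\vartheta\leq0$ and
$\cos4\vartheta\geq\sqrt3/2$.  So for a small fixed $\lambda_0$ we also have
$\re f<0$ on the arcs $\lambda_0e^{\pm i\vartheta}$.  On compact sets these
inequalities persist near the base point.  At a further cost $O(e^{-cN})$,
we may therefore move the endpoints to $\lambda_0e^{\mp i\vartheta_0}$, or to
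any points in small fixed discs about them.

For (i), integrate along the two rays $\arg h=\pm\vartheta_0$.  On them
$\re(f+\delta h)\leq-c|h|^3$, because $\cos3\vartheta_0<0$.  Rescaling $h$ by
$N^{-1/3}$ and using dominated convergence gives the Airy integral
$(2\pi i)^{-1}\int e^{h^3/3-\xi h}\dd h$.

For (ii), the function $f$ has a critical point
$h_1=\sqrt\delta\,(1+O(|\delta|^{1/2}))$, and
\[
 f(h_1+\zeta)-f(h_1)=h_1\zeta^2\bigl(1+O(|h_1|)\bigr)
 +\frac{\zeta^3}3\bigl(1+O(|h_1|+|\zeta|)\bigr).
\]
Integrate along $\arg\zeta=\pm\vartheta_0$, $|\zeta|\leq\lambda_0$.  Since
$|\arg\sqrt\delta|\leq\pi/3$, the argument of $\sqrt\delta\,\zeta^2$ is within
$5\pi/12$ of $\pi$.  If $\lambda_0$ and then the neighborhood are small, the
real part of the last display is thus at most
$-c(|h_1||\zeta|^2+|\zeta|^3)$.

Rescale $\zeta$ by $(N|h_1|)^{-1/2}$.  The cubic term then carries the factor
$(N|h_1|^3)^{-1/2}$, which is comparable to $|\xi|^{-3/4}$.  By dominated
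convergence, for large $|\xi|$ the rescaled integral is uniformly close to a
nonzero Gaussian integral.  The main term of $|\cA|$ is therefore comparable
to $|\xi|^{-1/4}|e^{Nf(h_1)}|$.  Finally,
$|Nf(h_1)|\leq|\xi|^{3/2}=N|\delta|^{3/2}$.  For small $|\delta|$ the error
$O(e^{-cN})$ is negligible, and (ii) follows.
\end{proof}

\end{document}
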